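# A short convergence proof for semistochastic quadratic bound methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Semistochastic quadratic bound (SQB) methods fit log-linear models using one random batch for the gradient and another for the curvature. Aravkin, Choromanska, Jebara and Kanevsky showed that the objective values converge and the gradients tend to zero, by appealing to a theorem of Bertsekas and Tsitsiklis. We give a direct proof made of two Taylor estimates. The first is the usual descent inequality. The second shows that, if $u_k$ is the gradient norm at iteration $k$, then $u_k-\arctan u_k$ has absolutely summable increments. The proof needs no convexity, no analysis of level crossings and no estimate of the accumulated noise. For completeness, we also prove the linear rate for growing batches.

## 1 Introduction

Convergence proofs for stochastic gradient methods usually begin in the same way. A descent inequality gives $\sum_k\alpha_ku_k^2<\infty$, where $\alpha_k$ is the step size and $u_k$ is the norm of the full gradient. Since $\sum_k\alpha_k=\infty$, a subsequence of $u_k$ tends to zero. The difficulty is to show that the whole sequence does. The global convergence theorem for SQB methods [1, Theorem 1] delegates this work to Bertsekas and Tsitsiklis [2, Proposition 3].

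Earlier treatments of this step fall into four groups.

(i) The proof in [2] divides time into intervals according to the size of the gradient and controls the noise on these intervals.

(ii) Orabona [3] gave the simplest proof we know of that assumes only a Lipschitz gradient and a lower bound on the objective. It shows that the accumulated noise is a convergent martingale, and then applies a lemma on sequences extending those of Alber, Iusem and Solodov [4] and Mairal [5]. The lemma is proved by contradiction, by extracting infinitely many intervals on which the gradient norm crosses between two levels. With bounded noise the martingale can be avoided, but the lemma remains. Later analyses follow the same pattern [6, 7, 8].

(iii) Bottou [9], and Bottou, Curtis and Nocedal [10], expand the squared gradient norm as a function of the parameters. This is closest in spirit to our proof, but it needs control of higher derivatives of the objective.

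(iv) Sunehag et al. [11] combine the Robbins–Siegmund theorem with the assumption that a small gradient forces a nearly optimal value. This handles strongly convex objectives quickly, but does not give the convexity-free result of [1].

Our proof replaces the step by an estimate on a single iteration. The idea comes from Tao's alternative to Barbălat's lemma [12] (see also [13]). If a function $u(t)$ is square integrable and has bounded derivative, then $(u^3)'=3u^2u'$ is integrable, so $u$ has a limit. We use $u-\arctan u$, which behaves like $u^3/3$ near zero but has bounded first and second derivatives. Its expected absolute increment is bounded by the terms already present in the descent inequality. This adaptation to random iterations, which we have not seen elsewhere, is our contribution. The other steps are standard.

Section 2 recalls the method. Section 3 proves global convergence and then the linear rate, and Section 4 concludes. Beyond elementary calculus and integration, we use one textbook fact: *a nonnegative supermartingale converges almost surely to a finite limit* [14, Chapter 11]. It is needed only for the objective values, and not at all for the regularized log-linear problem.

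## 2 The quadratic bound iteration

Let $\Omega$ be a set of $n$ labels. Each example $j\in\{1,\dots,T\}$ has an observed label $y_j$, features $f_j(y)\in\mathbb R^d$ and weights $h_j(y)\ge0$, with $h_j(y_j)>0$. Define

$$
p_j(y\mid\theta)=\frac{h_j(y)e^{\theta^\top f_j(y)}}{\sum_{y'}h_j(y')e^{\theta^\top f_j(y')}},\qquad \ell_j(\theta)=-\log p_j(y_j\mid\theta).
$$

For $\eta\ge0$, the objective is

$$
\mathcal L_\eta(\theta)=\frac1T\sum_{j=1}^T\ell_j(\theta)+\frac\eta2\|\theta\|^2. \tag{1}
$$

The bound of Jebara and Choromanska [15] for example $j$ is computed as follows. Start from $z=0^+$, $r=0$, $S=0$. For each label $y$ with $h_j(y)>0$, put $a=h_j(y)e^{\theta^\top f_j(y)}$ and update, in this order,

$$
S\leftarrow S+w\!\left(\log\frac az\right)(f_j(y)-r)(f_j(y)-r)^\top,\qquad
r\leftarrow\frac{zr+af_j(y)}{z+a},\qquad z\leftarrow z+a. \tag{2}
$$

Here $w(t)=\tanh(t/2)/(2t)$, with $w(0)=1/4$ and $w(\infty)=0$. Call the outputs $r_j$ and $S_j$. For nonempty batches $\mathcal T,\mathcal S\subset\{1,\dots,T\}$, set

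$$
\mu_{\mathcal T}=\frac1{|\mathcal T|}\sum_{j\in\mathcal T}\bigl(r_j-f_j(y_j)\bigr),\qquad
\Sigma_{\mathcal S}=\frac1{|\mathcal S|}\sum_{j\in\mathcal S}S_j .
$$

The SQB method starts from a fixed $\theta^0$. At iteration $k$ it draws new batches, evaluates these quantities at $\theta^k$, and takes the step

$$
\theta^{k+1}=\theta^k-\alpha_kd^k, \tag{3}
$$

where

$$
d^k=H_k^{-1}g^k_{\mathcal T},\qquad H_k=\Sigma^k_{\mathcal S}+\eta I,\qquad g^k_{\mathcal T}=\mu^k_{\mathcal T}+\eta\theta^k .
$$

## 3 Convergence of the stochastic and semistochastic methods

Write $g^k=\nabla\mathcal L_\eta(\theta^k)$ and $u_k=\|g^k\|$. Let $E_k$ denote expectation conditional on everything before the draws at iteration $k$.

The sampling assumption is that of [1]: given the past, $\mathcal T$ and $\mathcal S$ are independent, and all indices have the same probability of belonging to $\mathcal T$. The batch sizes are chosen before the draw and are otherwise arbitrary.

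Let $\lambda_{\min}\ge0$ be the infimum of the eigenvalues of the matrices $\Sigma^k_{\mathcal S}$ that can occur. We assume

$$
m:=\eta+\lambda_{\min}>0 .
$$

This is automatic when $\eta>0$. It is implicit in [1], whose estimates divide by $\eta+\lambda_{\min}$.

### 3.1 Global Convergence

Two elementary lemmas collect what we need about the model and the sampling. Put

$$
R=\max_{j,y}\|f_j(y)\|,\qquad \Lambda=R^2+\eta,\qquad M=nR^2+\eta .
$$

**Lemma 1.** *We have $\mathcal L_\eta\ge0$ and $\eta I\preceq\nabla^2\mathcal L_\eta\preceq\Lambda I$. The vector $\mu_{\mathcal T}$ is the average of $\nabla\ell_j$ over $\mathcal T$. For all batches,*

$$
\|g^k_{\mathcal T}-g^k\|\le4R,\qquad mI\preceq H_k\preceq MI .
$$

**Proof.** Since $p_j\le1$, each $\ell_j$ is nonnegative. Differentiation gives

$$
\nabla\ell_j=E_{p_j}[f_j]-f_j(y_j),\qquad 0\preceq\nabla^2\ell_j=\operatorname{cov}_{p_j}[f_j]\preceq R^2I .
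$$

Each update in (2) adds $af_j(y)$ to $zr$ and $a$ to $z$. Thus $r$ is the weighted mean of the features visited so far, so $\|r\|\le R$ throughout and $r_j=E_{p_j}[f_j]$. This identifies $\mu_{\mathcal T}$. It follows that $g^k_{\mathcal T}-g^k$ is a difference of two averages of the vectors $\nabla\ell_j$, each of norm at most $2R$.

Finally, $0\le w\le1/4$ and $\|f_j(y)-r\|\le2R$. Each of the at most $n$ terms of $S_j$ therefore lies between $0$ and $R^2I$, which gives $H_k\preceq MI$. The lower bound holds by the definition of $m$. ∎

**Lemma 2.** *There are constants $c,C>0$ such that, for every $k$,*

$$
(g^k)^\top E_k[d^k]\ge c\,u_k^2,\qquad E_k\|d^k\|^2\le C^2(1+u_k^2). \tag{4}
$$

**Proof.** Each index belongs to $\mathcal T$ with probability $|\mathcal T|/T$, so $E_k[g^k_{\mathcal T}]=g^k$. By independence of the batches and Lemma 1,

$$
(g^k)^\top E_k[d^k]=(g^k)^\top E_k[H_k^{-1}]\,g^k\ge u_k^2/M .
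$$

Lemma 1 and the Cauchy–Schwarz inequality also give

$$
\|d^k\|^2\le\frac{(u_k+4R)^2}{m^2}\le\frac{1+16R^2}{m^2}\,(1+u_k^2).\qquad∎
$$

The first part of the next statement is Theorem 1 of [1]. The second part makes precise the assertion in [1] that convexity is not needed.

**Theorem 1.** *Let the deterministic step sizes $\alpha_k\ge0$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then, almost surely, $\mathcal L_\eta(\theta^k)$ has a finite limit, $\nabla\mathcal L_\eta(\theta^k)\to0$, and all limit points of $(\theta^k)$ are stationary.*

*The same holds with $\mathcal L_\eta$ replaced by any function $F\ge0$ with $\Lambda$-Lipschitz gradient, for any iteration (3) whose directions satisfy (4) with $g^k=\nabla F(\theta^k)$ and $u_k=\|g^k\|$.*

**Proof.** By Lemmas 1 and 2, it suffices to prove the second part. All expectations below are finite: $\nabla F$ grows at most linearly and $F$ at most quadratically, and (4) shows by induction that each $\theta^k$ is square integrable.

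**1. Descent.** The Lipschitz bound gives $F(\theta+v)\le F(\theta)+\nabla F(\theta)^\top v+\frac\Lambda2\|v\|^2$. Hence, by (4),

$$
E_kF(\theta^{k+1})\le F(\theta^k)-c\,\alpha_ku_k^2+\tfrac12\Lambda C^2\alpha_k^2(1+u_k^2).
$$

Put $V_k=F(\theta^k)+\frac12\Lambda C^2\sum_{i\ge k}\alpha_i^2$. From some fixed index on, $\Lambda C^2\alpha_k\le c$, and then

$$
E_kV_{k+1}\le V_k-\tfrac c2\,\alpha_ku_k^2 .
$$

From that index on, $V_k$ is a nonnegative supermartingale, so $F(\theta^k)$ has a finite limit almost surely. Taking expectations in the last display and telescoping gives

$$
\sum_k\alpha_kE[u_k^2]<\infty. \tag{5}
$$

**2. Summable increments.** For $u\ge0$ let $\varphi(u)=u-\arctan u$. Then

$$
\varphi'(u)=\frac{u^2}{1+u^2},\qquad 0\le\varphi''(u)=\frac{2u}{(1+u^2)^2}\le1 .
$$

Since $|u_{k+1}-u_k|\le\Lambda\alpha_k\|d^k\|$, Taylor's formula gives

$$
|\varphi(u_{k+1})-\varphi(u_k)|\le\frac{u_k^2}{1+u_k^2}\,\Lambda\alpha_k\|d^k\|+\tfrac12\Lambda^2\alpha_k^2\|d^k\|^2 .
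$$

By (4), $E_k\|d^k\|\le C\sqrt{1+u_k^2}\le C(1+u_k^2)$. Therefore

$$
E\,|\varphi(u_{k+1})-\varphi(u_k)|\le\Lambda C\,\alpha_kE[u_k^2]+\tfrac12\Lambda^2C^2\alpha_k^2\bigl(1+E[u_k^2]\bigr). \tag{6}
$$

The right side is summable, by (5) and $\sum_k\alpha_k^2<\infty$.

**3. The limit.** A nonnegative series with finite expectation is almost surely finite. So by (6), $\varphi(u_k)$ converges almost surely. By (5) and $\sum_k\alpha_k=\infty$, we have $\liminf_k u_k=0$ almost surely, so the limit is $\varphi(0)=0$. Since $\varphi$ is strictly increasing, $u_k\to0$. By continuity, $\nabla F$ vanishes at every limit point of $(\theta^k)$. ∎

The proof that $u_k\to0$ does not use the supermartingale theorem. For problem (1) with $\eta>0$, strong convexity gives

$$
0\le\mathcal L_\eta(\theta^k)-\min\mathcal L_\eta\le u_k^2/(2\eta).
$$

In that case all of Theorem 1 follows without any martingale convergence theorem, whereas the route in [11] requires one.

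The second part of the theorem covers the nonconvex latent likelihoods mentioned in [1]. There $\ell_j\ge0$ is a difference of two log-partition functions. Its gradient is a difference of two feature means, and its Hessian is a difference of two feature covariances. Thus $\|\nabla\ell_j\|\le2R$ and $\|\nabla^2\ell_j\|\le R^2$, and the proof of Lemma 2 applies to any independently sampled curvature matrices with $mI\preceq H_k\preceq MI$.

The hypotheses of [2, Proposition 3] also imply (4), so we have reproved that proposition for objectives bounded below. We do not treat its other alternative, $F(\theta^k)\to-\infty$, which cannot occur for these likelihoods.

### 3.2 Linear Rate for Regularized Logistic Regression

We turn to Theorem 2 of [1], which is obtained there by citing Friedlander and Schmidt [16]. The proof below is their argument written in the changing metric $H_k$, and we claim no novelty for it.

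Assume $\eta>0$, and let $\theta^*$ be the minimizer of $\mathcal L_\eta$. At iteration $k$, write

$$
\|v\|_*^2=v^\top H_kv,\qquad \|v\|_{**}^2=v^\top H_k^{-1}v,
$$

and put $\Delta_k=\mathcal L_\eta(\theta^k)-\mathcal L_\eta(\theta^*)$ and $B_k=\|g^k_{\mathcal T}-g^k\|^2$.

**Theorem 2.** *Let $L=\Lambda/m$, $\rho=\eta/M$ and $q=1-\rho/L\in[0,1)$. For every $k$ and all $\theta,v$,*

$$
\begin{aligned}
&\|\nabla\mathcal L_\eta(\theta+v)-\nabla\mathcal L_\eta(\theta)\|_{**}\le L\|v\|_*,\\
&\mathcal L_\eta(\theta+v)\ge\mathcal L_\eta(\theta)+v^\top\nabla\mathcal L_\eta(\theta)+\tfrac\rho2\|v\|_*^2 .
\end{aligned} \tag{7}
$$

*Take $\alpha_k=1/L$. On any run with $\lim_kB_{k+1}/B_k\le1$, and for any $\epsilon>0$,*

$$
\Delta_k\le q^k\Delta_0+O(C_k),\qquad C_k=\max\{B_k,(q+\epsilon)^k\}.
$$

The square in the second line of (7) corrects a misprint in [1].

**Proof.** Both lines of (7) follow from the Hessian bounds in Lemma 1, together with $m\|v\|^2\le\|v\|_*^2\le M\|v\|^2$ and $\|v\|_{**}^2\le\|v\|^2/m$.

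Integrating the first line along the step $v=-H_k^{-1}g^k_{\mathcal T}/L$ gives

$$
\Delta_{k+1}\le\Delta_k+v^\top g^k+\tfrac L2\|v\|_*^2
=\Delta_k+\frac{\|g^k_{\mathcal T}-g^k\|_{**}^2-\|g^k\|_{**}^2}{2L}.
$$

Minimizing both sides of the second line over $v$ gives $\|g^k\|_{**}^2\ge2\rho\Delta_k$. Thus $\Delta_{k+1}\le q\Delta_k+B_k/(2\Lambda)$, and by induction

$$
\Delta_k\le q^k\Delta_0+\frac{A_k}{2\Lambda},\qquad\text{where }A_0=0,\quad A_{k+1}=qA_k+B_k .
$$

Put $D_k=B_k$ if $\lim_kB_{k+1}/B_k>q$, and $D_k=(q+\epsilon)^k$ otherwise. In both cases $D_k\le C_k$ and $B_k=O(D_k)$, and there is $s>q$ with $D_{k+1}\ge sD_k>0$ for large $k$. For such $k$,

$$
\frac{A_{k+1}}{D_{k+1}}\le\frac qs\cdot\frac{A_k}{D_k}+O(1).
$$

Since $q/s<1$, the ratio $A_k/D_k$ stays bounded, so $A_k=O(C_k)$. ∎

## 4 Conclusions

We have proved the global convergence theorem for SQB methods under its original hypotheses, including its extension to nonconvex objectives. The descent inequality makes $\alpha_kE[u_k^2]$ summable. The one-step estimate (6) turns this into convergence of the whole gradient sequence, replacing both the noise analysis and the crossing argument of earlier proofs. Because the argument uses only (4), it applies equally to stochastic gradient descent and to other preconditioned methods satisfying those two inequalities.
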